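# Sharp truncation thresholds for Fisher consistency of linear robust penalized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust penalized logistic regression (RPLR) of Park & Liu (2011) truncates the logistic loss at a location $s\le 0$. It is Fisher consistent for every $s$ when the risk is minimized over all functions. We determine what happens when the risk is minimized over linear functions. For every smooth, rapidly decaying covariate density there are two sharp thresholds, which do not depend on the density, the dimension or the class weights. Consistency holds at all noise levels if and only if $s\ge-\log 3$. It holds at all sufficiently low noise levels if and only if $s\ge s^*\approx-1.505$. Below $s^*$ it fails arbitrarily close to every smooth model, and it can fail when the logistic model is exactly true. The same constant governs the rate of convergence. For $s>s^*$, no vanishing sequence of tuning parameters improves on $n^{-1/3}$ unless an explicit bias coefficient is zero. At $s=s^*$ the estimated boundary is asymptotically normal at the rate $n^{-2/5}$. For $s>s^*$, the difference of two RPLR fits recovers this faster rate.

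**Key words and phrases:** Classification; Fisher consistency; maximum score; rate of convergence; truncation

## 1. INTRODUCTION

The RPLR limits the influence of outliers by making the logistic loss constant to the left of a point $s\le0$. Its main theoretical support is Theorem 1 of Park & Liu (2011). With class weights $(1-\pi,\pi)$, the function minimizing the expected truncated loss has the sign of $P(x)-\pi$, where $P(x)=\Pr(Y=1\mid X=x)$.

That theorem allows the value of the function to be chosen separately at each $x$. A linear classifier has no such freedom, so the theorem does not say whether the linear RPLR finds the right hyperplane. It also treats all truncation locations alike, and it gives no rate of convergence.

In this article we prove Fisher consistency within the linear class and find the exact ranges of $s$ for which it holds. The target is the best linear rule, which is the Bayes rule whenever the latter is linear. The key constant is the root $s^*<0$ of

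$$\int_{s^*}^{\infty}\frac{v}{1+e^{v}}\,dv=0. \tag{1}$$

It marks the least amount of truncation for which consistency survives small changes in a smooth model. It is also the location at which the leading bias of the penalized estimator cancels.

Section 2 sets up the problem and Section 3 reviews related work. Section 4 gives the main theorem. Section 5 treats the penalized estimator, and Section 6 contains some discussion. All proofs are in the Appendix.

## 2. THE LINEAR RPLR

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. Fix $0<\pi<1$ and $-\infty<s\le0$, and put

$$l(u)=\log(1+e^{-u}),\quad t=l(s),\quad g(u)=\min\{l(u),t\},\quad h(1)=1-\pi,\quad h(-1)=\pi .$$

Let $\mathcal F=\{f(x)=w^Tx+b\}$. The weighted linear RPLR estimator $\hat f_\lambda$ is a global minimizer over $\mathcal F$ of

$$\frac1n\sum_{i=1}^n h(y_i)\,g(y_if(x_i))+\frac\lambda2|w|^2 . \tag{2}$$

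The truncated risk and the weighted misclassification risk are

$$R_s(f)=E[h(Y)g(Yf(X))],\qquad R(f)=E[h(Y)I\{\operatorname{sign}f(X)\ne Y\}],$$

where $\operatorname{sign}0=1$. Write $R^*=\inf_{\mathcal F}R$. The infimum of $R_s$ need not be attained, so we work with sequences. We call the linear RPLR *Fisher consistent* if, for all sequences $f_j\in\mathcal F$,

$$R_s(f_j)\to\inf_{\mathcal F}R_s\quad\text{implies}\quad R(f_j)\to R^* .$$

## 3. LITERATURE ON CONSISTENCY OF CLASSIFIERS

Consistency over all functions was studied by Lin (2004) and Bartlett, Jordan & McAuliffe (2006), and with unequal costs by Scott (2012). Wu & Liu (2007) and Wu, Zhang & Liu (2010) found how much truncation is needed with several classes. These results rest on minimization at a single $x$. The value $-\log3$ already appears in this setting. By Theorem 2 of Park & Liu (2011), the unrestricted minimizer is infinite wherever $P(x)\neq\pi$ once $s\ge-\log 3$.

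Restricted classes behave differently. Convex losses can fail badly over linear functions (Ben-David et al., 2012; see also Kitagawa, Sakaguchi & Tetenov, 2021). They recover the true direction under additional distributional conditions (Chang, Park & Yan, 2026; Liu et al., 2026). The bounds of Awasthi et al. (2022) cover linear classes, but contain minimizability gaps that need not vanish. In robust estimation, Bianco & Yohai (1996) add a correction term to a bounded deviance to make the coefficients Fisher consistent.

The closest positive result is that of McAllester & Keshet (2011), who proved that ramp and probit losses reach the best linear risk. The case $s=0$ below is of the same kind. Our risk identity uses the even part of the loss, a device familiar from work on label noise (Patrini et al., 2016; Charoenphakdee, Lee & Sugiyama, 2019).

Our rate results are related to maximum score estimation (Manski, 1975), whose rate is $n^{-1/3}$ (Kim & Pollard, 1990). Under smoothness of order $m$, smoothing improves this to the optimal rate $n^{-m/(2m+1)}$ (Horowitz, 1992, 1993; see also Chen, Gao & Wen, 2025). Blevins & Khan (2013) found a first-order bias in a local least squares criterion. They removed it either by combining two bandwidths or by changing the regression function, and Section 5 uses both ideas. In their work the bandwidth is prescribed. In (2) its role is played by $1/|w|$, which is itself optimized, and whether it tends to zero is the central question.

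## 4. FISHER CONSISTENCY IN THE LINEAR CLASS

### 4.1. Truncated Loss as a Random Threshold

Let $V$ be independent of the data, with density

$$k(v)=\frac{I\{v>s\}}{t(1+e^v)},$$

and write $\mu_j=EV^j$. Then $g(u)=t\Pr(V>u)$. Let $U$ equal $V$ with probability $1-\pi$ and $-V$ with probability $\pi$. Define the even function $\zeta(u)=g(u)+g(-u)-t$.

**Lemma 1.** *For every distribution of $(X,Y)$ and every measurable $f$,*

$$R_s(f)=t\,E_U R(f-U)+\pi(1-\pi)\,E\,\zeta(f(X)). \tag{3}$$

*Moreover, $\zeta\ge0$ if and only if $s\ge-\log3$, and $\int\zeta=2t\mu_1$. The mean $\mu_1$ has the sign of $s-s^*$, and $-\log7<s^*<-\log3$.*

Numerically $s^*\approx-1.505$, which corresponds to $t\approx2.46\log2$.

The first term of (3) averages the errors of shifted classifiers. The second does not involve the labels. An unrestricted $f$ can be replaced by $|f|\operatorname{sign}(P-\pi)$, which preserves the second term and cannot increase the first. This replacement is not available in $\mathcal F$, where the two terms compete.

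### 4.2. Conditions

We consider problems with a unique best hyperplane. Rigid motions of the covariates do not affect (2). We therefore write $x=(z,x')$ with $z\in\mathbb R$, and take the best linear rule to be $\operatorname{sign}z$. When $d=1$, integrals over $x'$ are omitted. Throughout, we assume the following for some integer $m\ge2$.

**(A)** $X$ has a density $p\in C^m$ that is not identically zero on $\{z=0\}$. The density and its derivatives up to order $m$ decay faster than every power of $|x|$.

For instance, every nonsingular Gaussian distribution satisfies (A), as does every finite mixture of them. The distance of $f$ from the best rule is measured by

$$\Delta(f)=\min\Big\{1,\ \Big|\frac{(w,b)}{|w|}-(e_1,0)\Big|\Big\},$$

where $e_1$ is the first unit vector, and $\Delta(f)=1$ if $w=0$. For $c>0$, let $\mathcal P(c)$ be the set of conditional probability functions $P$ such that

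$$R(f)-R(z)\ge c\,\Delta(f)^2\quad\text{for all }f\in\mathcal F. \tag{4}$$

Put $\mathcal P=\bigcup_{c>0}\mathcal P(c)$. We call $P$ *smooth* if $0<P<1$ and $P$ has bounded continuous derivatives up to order $m$.

Condition (4) says that the best linear rule is a nondegenerate minimum. It does not require a linear Bayes rule, but it covers that case as follows.

**Lemma 2.** *If $\operatorname{sign}(z)\{P(x)-\pi\}\ge c_0|\tanh z|$ for some $c_0>0$, then $P\in\mathcal P(c)$, with $c$ depending only on $c_0$, $p$ and $\pi$.*

In particular, the logistic models

$$\operatorname{logit}P(x)=\operatorname{logit}\pi+az,\qquad a\ge1, \tag{5}$$

all lie in one class $\mathcal P(c)$, and their risks $R^*$ tend to zero as $a\to\infty$.

### 4.3. The Two Thresholds

We prove consistency by showing that

$$R_s(f)>tR^*\quad\text{for every }f\in\mathcal F. \tag{6}$$

This forces every minimizing sequence to diverge in the direction of the best rule.

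**Theorem 1.** *Fix any $d\ge1$, any $\pi\in(0,1)$ and any density $p$ satisfying (A).*

*(a) The linear RPLR is Fisher consistent for every $P\in\mathcal P$ if and only if $s\ge-\log3$. In that case (6) holds for every $P\in\mathcal P$.*

*(b) Let $s\ge s^*$. For every $c>0$ there is $\varepsilon>0$ such that (6) holds, and the linear RPLR is Fisher consistent, for every $P\in\mathcal P(c)$ with $R^*<\varepsilon$.*

*(c) Let $s<s^*$, and let $P\in\mathcal P(c)$ be smooth. There are $\varphi_1,\varphi_2\in C_c^\infty$, supported away from $\{z=0\}$, with the following property. For Lebesgue almost every sufficiently small $(\epsilon_1,\epsilon_2)$, the function $P+\epsilon_1\varphi_1+\epsilon_2\varphi_2$ is a smooth member of $\mathcal P(c/2)$ for which the linear RPLR is not Fisher consistent.*

*(d) In (c), suppose also that $p>0$ everywhere and that $z\{P(x)-\pi\}>0$ for $z\ne0$. Then the same failure can be obtained with $P$ unchanged and with $p$ replaced by a density proportional to $p\,(1+\epsilon_1\varphi_1+\epsilon_2\varphi_2)$.*

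Applying (c) to the models (5) with large $a$ shows that the conclusion of (b) is false for every $s<s^*$. Thus both thresholds are sharp for each fixed covariate density.

Part (d) applies to $s=-\log7$, one of the three locations tried by Park & Liu. At that location the linear RPLR can miss the Bayes boundary even when the logistic model is exactly true.

The perturbations in (c) are small changes in the label noise away from the boundary. When $s\ge s^*$ and the noise is low enough, part (b) shows that they leave the limiting boundary exactly where it was.

## 5. TUNING AND RATES OF CONVERGENCE

Put $\xi=(1,x')\in\mathbb R^d$. For $\theta=(\theta_1,\theta')\in\mathbb R^d$ with $|\theta|\le1/2$, let

$$f_\theta(x)=(1-|\theta'|^2)^{1/2}z+\theta^T\xi .$$

Every $f$ with small $\Delta(f)$ has the form $f_\theta/\rho$, where $\rho=1/|w|$. We write $\hat f_{\lambda_n}=f_{\hat\theta}/\hat\rho$, so that $\hat\theta$ is the error in the fitted hyperplane.

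Let $p_+=(1-\pi)Pp$ and $p_-=\pi(1-P)p$. With all integrands evaluated at $z=0$, define

$$A=\int(p_++p_-)\,dx',\qquad H=\int\xi\xi^T\partial_z(p_+-p_-)\,dx',\qquad \Sigma=\int\xi\xi^T\{(1-\pi)p_++\pi p_-\}\,dx',$$

$$B_1=\int\xi\,\partial_z(p_++p_-)\,dx',\qquad B_2=\int\xi\,\partial_z^2(p_+-p_-)\,dx'.$$

For smooth $P\in\mathcal P$, we have $A>0$, the matrix $H$ is positive definite, and $R(f_\theta)-R^*\sim\theta^TH\theta/2$; see Lemma 3. Set

$$\rho_n=\Big(\frac{\lambda_n}{t\mu_1A}\Big)^{1/3}\ \text{ if }s>s^*,\qquad \rho_n=\Big(\frac{\lambda_n}{t\mu_2H_{11}}\Big)^{1/4}\ \text{ if }s=s^* .$$

**Theorem 2.** *Let $s\ge s^*$, and let $P\in\mathcal P$ be smooth and satisfy (6). Let $\lambda_n>0$ be nonrandom with $\lambda_n\to0$. Then $\hat f_{\lambda_n}$ exists with probability tending to one, and $(\hat\theta,\hat\rho)\to0$ in probability.*

*(a) Let $s>s^*$. If $\lambda_n=O(1/n)$, then $\hat\theta=O_p(n^{-1/3})$. If $n\lambda_n\to\infty$, then $\hat\theta/\rho_n\to\mu_1H^{-1}B_1$ in probability. If $B_1\ne0$, then for every choice of $\lambda_n\to0$ and every $\varepsilon_n\to0$,*

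$$\Pr\big(|\hat\theta|\le\varepsilon_nn^{-1/3}\big)\to0 .$$

*(b) Let $s=s^*$ and $\lambda_n\asymp n^{-4/5}$. Then $\hat\theta=O_p(n^{-2/5})$, and*

$$(n\rho_n)^{1/2}\Big(\hat\theta-\tfrac12\mu_2\rho_n^2H^{-1}B_2\Big)\ \xrightarrow{d}\ N\Big(0,\ H^{-1}\Sigma H^{-1}\int k^2\Big).$$

The condition $B_1\ne0$ is mild. For $\pi=1/2$, it holds whenever the marginal density of $z$ has nonzero slope at the boundary. Moving the truncation to $s^*$ then lowers the excess risk from order at least $n^{-2/3}$ to $O_p(n^{-4/5})$.

At $s^*$, Theorem 1 guarantees (6) only for low noise. The next result applies at every noise level when $s\ge-\log3$.

**Theorem 3.** *Let $s>s^*$, and let $P\in\mathcal P$ be smooth and satisfy (6). Fix $0<\gamma_1<\dots<\gamma_m$, and let $\lambda_n\asymp n^{-3/(2m+1)}$. Write $\hat f_j=\hat f_{\gamma_j\lambda_n}$, let $\hat w_j$ be its slope, and put $\hat\rho_j=1/|\hat w_j|$. Then*

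$$\tilde f=\sum_{j=1}^m\Big(\prod_{i\ne j}\frac{\hat\rho_i}{\hat\rho_i-\hat\rho_j}\Big)\hat\rho_j\hat f_j$$

*satisfies $\Delta(\tilde f)=O_p(n^{-m/(2m+1)})$ and $R(\tilde f)-R^*=O_p(n^{-2m/(2m+1)})$. For $m=2$, with probability tending to one, $\tilde f$ is a positive multiple of $\hat f_1-\hat f_2$.*

These rates match those of Horowitz (1992).

## 6. DISCUSSION

The following table summarizes the results. The rates assume (6), and the entries $n^{-1/3}$ cannot be improved when $B_1\ne0$.

| Truncation | Fisher consistency in $\mathcal F$ | Rate of one tuned fit |
|---|---|---|
| $-\log3\le s\le0$ | for all $P\in\mathcal P$ | $n^{-1/3}$ |
| $s^*<s<-\log3$ | for low noise, but not for all $P$ | $n^{-1/3}$ |
| $s=s^*$ | for low noise, but not for all $P$ | $n^{-2/5}$ |
| $s<s^*$ | fails arbitrarily near every smooth $P$ | none in general |

Park & Liu recommended $s=-\log3$ on the basis of simulations and an analogy with the multicategory case. Theorem 1(a) gives a reason within the binary problem: this is the least truncation that is consistent at every noise level.

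Our results concern global minimizers, a fixed dimension and smooth covariate densities. The rates are for a fixed distribution and nonrandom tuning parameters. We make no claim about the local solutions found by the difference convex algorithm.

## APPENDIX

The letter $C$ denotes a finite constant that may change from line to line.

**Proof of Lemma 1.** Fix $x$, and write $v=f(x)$ and $P=P(x)$. The conditional truncated risk is

$$(1-\pi)Pg(v)+\pi(1-P)g(-v)=\pi(1-\pi)\{g(v)+g(-v)\}+(P-\pi)\{(1-\pi)g(v)-\pi g(-v)\}.$$

The conditional misclassification risk of $f-U$, averaged over $U$, is $\pi(1-P)+(P-\pi)\Pr(U>v)$. Since $t\Pr(U>v)=(1-\pi)g(v)+\pi\{t-g(-v)\}$, multiplying this risk by $t$ gives

$$\pi(1-\pi)t+(P-\pi)\{(1-\pi)g(v)-\pi g(-v)\}.$$

Subtracting and taking expectations proves (3).

For $|u|>|s|$ we have $\zeta(u)=l(|u|)>0$. For $|u|\le|s|$, convexity gives $\zeta(u)\ge\zeta(0)=2\log2-t$. Hence $\zeta\ge0$ exactly when $s\ge-\log3$. Also,

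$$\int\zeta=2t\int_0^\infty\{\Pr(V>u)-\Pr(V<-u)\}\,du=2t\mu_1 .$$

Finally, $t\mu_1=\int_s^\infty v(1+e^v)^{-1}dv$ is strictly increasing in $s\le0$. The integral over $(0,\infty)$ equals $\sum_{j\ge1}(-1)^{j-1}j^{-2}=0.822\ldots$. The integral over $(s,0)$ lies between $-s^2/2$ and $-s^2/4$. Since $(\log3)^2/2<0.61$ and $(\log7)^2/4>0.94$, the root lies in the stated interval. ∎

Define

$$M(\theta,r)=E[h(Y)I\{Yf_\theta(X)<r\}],\qquad L(\theta,\rho)=E_VM(\theta,\rho V).$$

Then $L(\theta,0)=R(f_\theta)$, and $tL(\theta,\rho)=R_s(f_\theta/\rho)$ for $\rho>0$.

**Lemma 3.** *Let $P$ be smooth with $R(z)=R^*$. Then $L$ is $C^{m+1}$ near the origin, $\nabla_\theta\partial_\rho^2L(0,0)=-\mu_2B_2$, and*

$$L(\theta,\rho)=R^*+\mu_1A\rho+\tfrac12\theta^TH\theta-\mu_1\rho B_1^T\theta+\tfrac12\mu_2H_{11}\rho^2+O(|\theta|^3+|\rho|^3). \tag{7}$$

*Moreover $A>0$, and $H$ is positive definite if $P\in\mathcal P$.*

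*Proof.* With $\omega=(1-|\theta'|^2)^{1/2}$,

$$M(\theta,r)=\int\Big\{\int_{-\infty}^{(r-\theta^T\xi)/\omega}p_+\,dz+\int_{(-r-\theta^T\xi)/\omega}^{\infty}p_-\,dz\Big\}dx'.$$

One differentiation removes the inner integrals. By (A), $M$ therefore has continuous derivatives up to order $m+1$, bounded by a polynomial in $|r|$. All moments of $V$ are finite, so $L\in C^{m+1}$.

Direct differentiation gives $\nabla^2_\theta M(0,0)=H$ and

$$\partial_rM(0,r)=\int\{p_+(r,x')+p_-(-r,x')\}\,dx',\qquad \nabla_\theta M(0,r)=-\int\xi\{p_+(r,x')-p_-(-r,x')\}\,dx'.$$

Also $\nabla_\theta M(0,0)=0$, because $z$ minimizes $R$. Differentiating these formulas in $r$ gives the stated coefficients. Condition (A) gives $A>0$. Since $\Delta(f_\theta)\ge|\theta|$, condition (4) gives $\theta^TH\theta\ge2c|\theta|^2$. ∎

**Proof of Lemma 2.** For any $P$,

$$R(f)-R(z)=\int\operatorname{sign}(z)(P-\pi)\,p\;I\{\operatorname{sign}f\ne\operatorname{sign}z\}\,dx. \tag{8}$$

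It therefore suffices to treat $P=\pi+c_0\tanh z$, after decreasing $c_0$ so that $P$ is smooth. In this case $H=c_0\int\xi\xi^Tp(0,x')\,dx'$ is positive definite. By (7), condition (4) holds when $\Delta(f)$ is small.

On the unit sphere of coefficients $(w,b)$, the function (8) is continuous. It is positive except at $f=z$, because $p>0$ on a ball centered on $\{z=0\}$. Compactness gives (4) for the remaining $f\neq0$. The function $f=0$ gives the same rule as $f=1$. ∎

**Lemma 4.** *Let $P\in\mathcal P$. If (6) holds, then $\inf_{\mathcal F}R_s=tR^*$, and every minimizing sequence satisfies $|w_j|\to\infty$, $\Delta(f_j)\to0$ and $R(f_j)\to R^*$. If $\inf_{\mathcal F}R_s<tR^*$, then the infimum is attained.*

*Proof.* Suppose that $|(w_j,b_j)|\to\infty$ and $f_j/|(w_j,b_j)|\to\bar f$. Since $\bar f(X)\neq0$ almost surely, dominated convergence gives

$$R_s(f_j)\to tR(\bar f)\ge tR^*,\qquad R(f_j)\to R(\bar f).$$

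If $\inf R_s<tR^*$, minimizing sequences are therefore bounded, and continuity gives a minimizer.

Under (6), the sequence $f_j=jz$ shows that the infimum equals $tR^*$. It is not attained, so a minimizing sequence has no bounded subsequence. Each limit $\bar f$ as above satisfies $R(\bar f)=R^*$, and so equals $z$ by (4). ∎

**Proof of Theorem 1.**

*Sufficiency in (a).* By (4), $R(f-u)>R^*$ for all but at most one $u$. Since $U$ has a density and $\zeta\ge0$, identity (3) gives (6). Now apply Lemma 4.

*Part (b).* First suppose that $\rho=1/|w|\le1$. Let $q$ be the density of $\rho f(X)$. By (A), $|q''|\le C$ uniformly in $f$. The function $\zeta$ is even, decays exponentially, and has integral $2t\mu_1\ge0$. Hence

$$E\zeta(f(X))=\rho\int\zeta(u)q(\rho u)\,du\ \ge\ 2t\mu_1\rho\,q(0)-C\rho^3\ \ge\ -C\rho^3 .$$

The density of $U$ is at most $1/t<2$, so $|b-U|\ge1/8$ with probability at least $1/2$. On that event $\Delta(f-U)\ge\rho/8$. By (3) and (4),

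$$R_s(f)-tR^*\ge tc\rho^2/128-C\rho^3 .$$

This is positive for $\rho\le\rho_0$, where $\rho_0\in(0,1]$ is the same for all $P\in\mathcal P(c)$.

Now suppose that $|w|\le1/\rho_0$. Applying (4) to the two constant rules gives $\int p_\pm\ge c$. Choose $K$ with $\Pr(|X|>K)\le c/2$. Then each of $p_+$ and $p_-$ has mass at least $c/2$ on the ball $|x|\le K$. On this ball, $f\le K/\rho_0$ if $b\le0$, and $-f\le K/\rho_0$ if $b\ge0$. In either case

$$R_s(f)\ge(c/2)\,l(K/\rho_0).$$

Thus (6) holds when $R^*<\varepsilon=c\,l(K/\rho_0)/(2t)$, and Lemma 4 applies.

*Part (c).* Since $\mu_1<0$, expansion (7) at $\theta=0$ gives

$$\inf_{\mathcal F}R_s<tR^*. \tag{9}$$

The rest of the argument uses only (9).

Choose nonzero, nonnegative $\varphi_1,\varphi_2\in C_c^\infty$, supported in $\{p>0,z>0\}$ and $\{p>0,z<0\}$ respectively. For small $\epsilon=(\epsilon_1,\epsilon_2)$, the perturbed $P$ is smooth. The change in (8) is zero when $\Delta(f)$ is below a fixed positive number, and is uniformly $O(|\epsilon|)$ otherwise. The perturbed $P$ therefore lies in $\mathcal P(c/2)$.

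Both sides of (9) change by $O(|\epsilon|)$, so (9) persists. By Lemma 4, the perturbed risk has a minimizer. If Fisher consistency holds, this minimizer must be $\alpha z$ for some $\alpha>0$.

The gradient of the perturbed $R_s(\alpha z+b)$ with respect to $(\alpha,b)$, at $b=0$, is $a_0(\alpha)+\epsilon_1a_1(\alpha)+\epsilon_2a_2(\alpha)$, where

$$a_0(\alpha)=\int\binom z1\{p_+g'(\alpha z)-p_-g'(-\alpha z)\}\,dx,$$

$$a_j(\alpha)=\int\binom z1\varphi_j\,p\,\{(1-\pi)g'(\alpha z)+\pi g'(-\alpha z)\}\,dx,\qquad j=1,2 .$$

Differentiation under the integral is valid because $g$ is Lipschitz and $X$ has a density with a finite mean. The substitution $u=\alpha z$ shows that all three vectors are $C^1$ in $\alpha>0$.

The last expression in braces is negative almost everywhere. The coordinates of $a_1$ therefore have signs $(-,-)$, and those of $a_2$ have signs $(+,-)$. In particular, $a_1$ and $a_2$ are linearly independent. The gradient can vanish only if

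$$\epsilon=-[a_1(\alpha)\ \ a_2(\alpha)]^{-1}a_0(\alpha)\quad\text{for some }\alpha>0 . \tag{10}$$

This is a $C^1$ curve in the plane, so it has Lebesgue measure zero.

*Necessity in (a).* Let $s<-\log3$ and $P=\pi+\delta\tanh z$. For small $\delta>0$, this is a smooth member of $\mathcal P$ by Lemma 2. As $\delta\to0$,

$$R_s(0)\to2\pi(1-\pi)\log2,\qquad tR^*\to t\pi(1-\pi).$$

Since $t>2\log2$, inequality (9) holds for small $\delta$. The argument for (c) now gives a counterexample.

*Part (d).* Perturbing $p$ multiplies the nonnegative integrand in (8) by $1+O(|\epsilon|)$. Thus (4) holds with $c/2$, and (9) persists. Up to a positive normalizing factor, the gradient has the same form as before, now with

$$a_j(\alpha)=\int\binom z1\varphi_j\{p_+g'(\alpha z)-p_-g'(-\alpha z)\}\,dx .$$

As $\alpha\downarrow0$, the first coordinate of $a_0$ tends to $-\frac12\int z(P-\pi)p\,dx<0$. Choose $\alpha_0$ so that this coordinate is below a negative constant on $(0,\alpha_0]$.

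Take nonzero, nonnegative $\varphi_1$ and $\varphi_2$ supported in $\{z>|s|/\alpha_0\}$ and $\{z<-|s|/\alpha_0\}$. The vectors $a_1,a_2$ are bounded in $\alpha$, so for small $\epsilon$ the gradient does not vanish on $(0,\alpha_0]$.

For $\alpha>\alpha_0$, we have $g'(-\alpha|z|)=0$ on both supports. The signs of $a_1$ and $a_2$ are then $(-,-)$ and $(-,+)$. They are again independent, and the argument at (10) applies. ∎

We turn to the sample results. Let $L_n$ be defined like $L$, with the sample average $E_n$ in place of the expectation over $(X,Y)$. Put $G_n=L_n-L$ and

$$S_n(\theta,\rho)=(E_n-E)\big[-\rho^{-1}h(Y)\,Y\,k(Yf_\theta(X)/\rho)\,\nabla_\theta f_\theta(X)\big].$$

Since $g$ is Lipschitz with derivative $-tk$ almost everywhere, Fubini's theorem gives

$$G_n(\theta+D,\rho)-G_n(\theta,\rho)=\int_0^1D^TS_n(\theta+\tau D,\rho)\,d\tau. \tag{11}$$

We use two results of van der Vaart & Wellner (1996) for suitably measurable VC-subgraph classes of bounded index.

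* By their Theorem 2.14.1, a class with envelope $F$ satisfies $E\sup_\phi|(E_n-E)\phi|\le C(EF^2/n)^{1/2}$.
* Their Theorem 2.11.22 concerns classes $\{\phi_{n,a}\}$ with a fixed compact index set. Suppose that the envelopes have bounded second moments and satisfy the Lindeberg condition, and that $E(\phi_{n,a_n}-\phi_{n,a_n'})^2\to0$ whenever $|a_n-a_n'|\to0$. Then $\sqrt n(E_n-E)\phi_{n,a}$ is asymptotically equicontinuous. It converges weakly to a centered Gaussian process if its covariances converge.

The classes below are jointly Borel in the data and the parameters. They are given by fixed formulas involving arithmetic, comparisons, roots, exponentials and logarithms. They are therefore VC-subgraph with bounded index (Laskowski, 1992; Wilkie, 1996).

**Lemma 5.** *Let $P$ be smooth.*

*(i) For each $\eta>0$, uniformly over $|\theta|\le1/2$ and $0\le\rho\le1$,*

$$|G_n(\theta,\rho)-G_n(0,0)|\le\eta(|\theta|^2+\rho^2)+O_p(n^{-2/3}).$$

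*(ii) Let $\delta=\delta_n\to0$ with $n\delta\to\infty$. The processes*

$$W_n(u,\kappa)=(n/\delta)^{1/2}\{G_n(\delta u,\delta\kappa)-G_n(0,0)\},\qquad T_n(u,\kappa)=(n\delta)^{1/2}S_n(\delta u,\delta\kappa)$$

*are asymptotically equicontinuous on compact subsets of $\{\kappa\ge0\}$ and $\{\kappa>0\}$ respectively. They converge weakly to centered Gaussian processes $W$ and $T$. The covariances of these are the inner products of the functions*

$$\phi_{u,\kappa}=\Pr\nolimits_V\{y(v+u^T\xi)<\kappa V\}-I\{yv<0\},\qquad \psi_{u,\kappa}=-\frac y\kappa\,k\Big(\frac{y(v+u^T\xi)}\kappa\Big)\xi$$

*under the measure $\nu(dv,dx',y)=h(y)p_y(0,x')\,dv\,dx'$, where $p_{\pm1}=p_\pm$.*

*Proof.* (i) This follows the peeling argument of Kim & Pollard (1990). If $|\theta|\le\min(\delta,1/2)$ and $|r|\le\delta$, then $I\{yf_\theta<r\}$ and $I\{yz<0\}$ agree outside $\{|z|\le4\delta|\xi|\}$. That set has probability at most $C\delta$. Apply the maximal inequality with $\delta(1+|V|)$ in place of $\delta$, and average over $V$. This gives

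$$E\sup_{|\theta|^2+\rho^2\le\delta^2}|G_n(\theta,\rho)-G_n(0,0)|\le C(\delta/n)^{1/2}.$$

Now use Markov's inequality on the shells with outer radii $2^jn^{-1/3}$. The probability that (i) fails with remainder $Kn^{-2/3}$ is at most

$$\frac CK+\sum_{j\ge1}\frac{C2^{j/2}}{K+\eta4^{j-1}},$$

which tends to zero as $K\to\infty$.

(ii) Both processes have the form $\sqrt n(E_n-E)[\delta^{-1/2}h(Y)\chi_{n,u,\kappa}]$. Substitute $z=\delta v$, so that

$$f_{\delta u}/\delta=(1-\delta^2|u'|^2)^{1/2}v+u^T\xi .$$

Fix a compact index set on which $|u|\le K$ and $\kappa\le K$. Since $k(v)\le Ce^{-|v|}$, for large $n$ we have

$$|\chi_{n,u,\kappa}|\le F(v,x')=C(|\xi|+|v|)\exp\{-(|v|/2-K|\xi|)_+/K\}.$$

By (A), $\int F^j\sup_zp(z,x')\,dv\,dx'<\infty$ for $j=1,2,3$. The envelope $\delta^{-1/2}F$ therefore has mean $O(\delta^{1/2})$, bounded second moment, and third moment $O(\delta^{-1/2})=o(\sqrt n)$. The last bound gives the Lindeberg condition.

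If $(u_n,\kappa_n)\to(u,\kappa)$ in the index set, then $\chi_{n,u_n,\kappa_n}$ converges to $\phi_{u,\kappa}$ or $\psi_{u,\kappa}$ for almost every $(v,x')$. Dominated convergence and compactness give the required $L^2$ equicontinuity and the stated covariances. ∎

**Proof of Theorem 2.**

*Step 1: consistency.* The truncated loss is a mixture of indicators of half-spaces. The empirical risk therefore converges to $R_s$ uniformly over $\mathcal F$. At $f=z/\rho_n$, the value of (2) is $tR^*+o_p(1)$, because $\rho_n\to0$ and $\lambda_n/\rho_n^2\to0$.

The criterion (2) tends to infinity with $|w|$. As $b\to\pm\infty$ with $w$ bounded, its lower limit is at least $t(R^*+c)-o_p(1)$, by (4). A minimizer thus exists with probability tending to one, and $R_s(\hat f_{\lambda_n})\le tR^*+o_p(1)$. Lemma 4 gives $(\hat\theta,\hat\rho)\to0$ in probability.

*Step 2: localization.* The pair $(\hat\theta,\hat\rho)$ minimizes $L_n(\theta,\rho)+\lambda_n/(2t\rho^2)$. By Lemmas 3 and 5(i), for every $\eta>0$ and every random $(\theta,\rho)=o_p(1)$ with $\rho\ge0$,

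$$L_n(\theta,\rho)-L_n(0,0)=\mu_1A\rho+\tfrac12\theta^TH\theta-\mu_1\rho B_1^T\theta+\tfrac12\mu_2H_{11}\rho^2+r_n, \tag{12}$$

where $|r_n|\le\eta(|\theta|^2+\rho^2)+O_p(n^{-2/3})$.

Put $\beta=\mu_1H^{-1}B_1$. Comparing $(\hat\theta,\hat\rho)$ with $(\hat\rho\beta,\hat\rho)$ gives, for every small $\eta$,

$$|\hat\theta-\hat\rho\beta|^2\le C\eta\hat\rho^2+O_p(n^{-2/3}), \tag{13}$$

with $C$ independent of $\eta$.

Next compare with $(0,\rho_n)$, and write $\hat\kappa=\hat\rho/\rho_n$. If $s>s^*$, the terms of (12) that involve $\theta$, including their share of $r_n$, are at least $-C\rho^2$. Hence

$$\mu_1A\rho_n\Big(\hat\kappa+\frac1{2\hat\kappa^2}-\frac32\Big)\le C(\hat\rho^2+\rho_n^2)+O_p(n^{-2/3}).$$

Since $\hat\rho=o_p(1)$, this gives $\hat\rho=O_p(\rho_n+n^{-2/3})$. The expression in parentheses on the left is bounded away from zero outside each neighborhood of $\hat\kappa=1$. Thus $\hat\kappa\to1$ in probability whenever $n^{2/3}\rho_n\to\infty$.

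If $s=s^*$, the same comparison gives, for every small $\eta$,

$$\tfrac12\mu_2H_{11}(\hat\kappa-1/\hat\kappa)^2\le\eta(\hat\kappa^2+1)+O_p(n^{-2/3}\rho_n^{-2}).$$

Together with (13), these bounds show in both cases that

$$n\rho_n^3\to\infty\quad\text{implies}\quad(\hat\theta,\hat\rho)/\rho_n\to(\beta,1)\ \text{in probability}. \tag{14}$$

If $s>s^*$ and $\lambda_n=O(1/n)$, they give $\hat\theta=O_p(n^{-1/3})$. This proves the first two claims of (a).

*Step 3: linearization.* Suppose that $n\rho_n^3\to\infty$. By the implicit function theorem, $\nabla_\theta L(\theta,\rho)=0$ has a $C^m$ solution $\vartheta(\rho)$ near zero, with $\vartheta(0)=0$ and $\dot\vartheta(0)=\beta$.

Apply Lemma 5(ii) with $\delta=\rho_n$, and use (11) and (14). For every random $D=o_p(\rho_n)$,

$$L_n(\vartheta(\hat\rho)+D,\hat\rho)-L_n(\vartheta(\hat\rho),\hat\rho)=\tfrac12D^THD+o_p(|D|^2)+(n\rho_n)^{-1/2}D^T\{T_n(\beta,1)+o_p(1)\}.$$

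The minimizer $\hat D=\hat\theta-\vartheta(\hat\rho)$ is $o_p(\rho_n)$ by (14). Comparing it with $D=0$ gives $\hat D=O_p((n\rho_n)^{-1/2})$.

The vector $D^*=-(n\rho_n)^{-1/2}H^{-1}T_n(\beta,1)$ is also $o_p(\rho_n)$. Comparing $\hat D$ with $D^*$ gives $(\hat D-D^*)^TH(\hat D-D^*)=o_p((n\rho_n)^{-1})$. Since $T(\beta,1)$ has covariance $\Sigma\int k^2$,

$$(n\rho_n)^{1/2}\{\hat\theta-\vartheta(\hat\rho)\}\xrightarrow{d}N\Big(0,\ H^{-1}\Sigma H^{-1}\int k^2\Big). \tag{15}$$

At $s=s^*$ we have $\beta=0$. Differentiating the equation for $\vartheta$ twice and using Lemma 3 gives

$$\vartheta(\rho)=\tfrac12\mu_2\rho^2H^{-1}B_2+o(\rho^2).$$

In (b), $\rho_n\asymp n^{-1/5}$, so the conclusion follows from (14) and (15).

*Step 4: the lower bound in (a).* By passing to subsequences, we may assume that $n^{1/3}\rho_n\to\gamma\in[0,\infty]$. If $\gamma=\infty$, the claim follows from (14), since $\beta\ne0$.

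Otherwise, Step 2 gives $n^{1/3}\hat\rho\to\gamma$ in probability. Apply Lemma 3 and Lemma 5(ii) with $\delta=n^{-1/3}$. On $|u|\le1$, the process

$$Z_n(u)=n^{2/3}\{L_n(n^{-1/3}u,\hat\rho)-L_n(0,\hat\rho)\}$$

is asymptotically equicontinuous and converges weakly to

$$Z(u)=\tfrac12u^THu-\mu_1\gamma B_1^Tu+W(u,\gamma)-W(0,\gamma).$$

On the event $|\hat\theta|\le\varepsilon_nn^{-1/3}$, minimality of $\hat\theta$ gives

$$\inf_{|u|\le1}Z_n(u)\ge-\sup_{|u|\le\varepsilon_n}|Z_n(u)|=-o_p(1).$$

By the portmanteau theorem, it suffices to show that $\Pr(\inf_{|u|\le1}Z(u)\ge0)=0$.

If $\gamma=0$, then $W(\tau e_1,0)$, $\tau\ge0$, is a Brownian motion with variance $\Sigma_{11}\tau$, where $\Sigma_{11}>0$. By the law of the iterated logarithm, $Z$ almost surely takes negative values near zero.

If $\gamma>0$, then $(\phi_{\tau e_1,\gamma}-\phi_{0,\gamma})/\tau$ is an average of translates, in $v$, of the first coordinate of $\psi_{0,\gamma}$. It converges to that coordinate in $L^2(\nu)$ as $\tau\to0$ from either side. Hence $Z(\tau e_1)/\tau$ converges in $L^2$ to a normal variable with variance $\gamma^{-1}\Sigma_{11}\int k^2>0$. On the event $\inf Z\ge0$, this variable is almost surely both nonnegative and nonpositive. The event therefore has probability zero. ∎

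**Proof of Theorem 3.** Here $\rho_n\asymp n^{-1/(2m+1)}$, so $n\rho_n^3\to\infty$. Write $\hat\rho_j\hat f_j=f_{\hat\theta_j}$. By (14) and (15),

$$\hat\rho_j/\rho_n\to\gamma_j^{1/3}\ \text{in probability},\qquad\hat\theta_j=\vartheta(\hat\rho_j)+O_p((n\rho_n)^{-1/2}).$$

The Lagrange weights $c_j=\prod_{i\ne j}\hat\rho_i/(\hat\rho_i-\hat\rho_j)$ are therefore $O_p(1)$. They satisfy $\sum_jc_j=1$ and $\sum_jc_j\hat\rho_j^{\,r}=0$ for $1\le r<m$. Since $\vartheta\in C^m$ and $\vartheta(0)=0$, Taylor's theorem gives

$$\tilde\theta=\sum_jc_j\hat\theta_j=O_p\big(\rho_n^m+(n\rho_n)^{-1/2}\big)=O_p(n^{-m/(2m+1)}).$$

Now $\tilde f=\{1+o_p(1)\}z+\tilde\theta^T\xi$, which proves the bound on $\Delta(\tilde f)$. The risk bound follows from (7) at $\rho=0$. For $m=2$,

$$\tilde f=\frac{\hat\rho_1\hat\rho_2}{\hat\rho_2-\hat\rho_1}(\hat f_1-\hat f_2),$$

and $\hat\rho_2>\hat\rho_1$ with probability tending to one. ∎
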